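\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\SY}{\mathcal{Y}}
\newcommand{\SA}{\mathcal{A}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\SW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsel}{\mathrm{R^S}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Var}{Var}

\title{The number of outputs needed to learn\\ reject option models with a convex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
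The optimal selective classifier for out-of-distribution (OOD) setups is known when the distributions are given. We ask how many real outputs a predictor needs to learn it by minimizing a convex loss. For every loss on the labels, we answer this in terms of the \emph{flat dimension} $F$. This is the number of linear statistics needed to certify a decision as $\eps$-optimal for a posterior, when the statistics may be chosen with knowledge of that posterior. The flat dimension is a known lower bound. We prove a converse: with $n$ labels, $O(F^2\eta^{-8}\log^5(n/\eta))$ outputs suffice for excess risk $\eps+\eta$. The theorem holds for every finite decision problem, so it characterizes the approximate convex calibration dimension up to a square and logarithmic factors. One surrogate serves all operating points of the Bounded TPR-FPR and Bounded Precision-Recall models. We also give an equivalent criterion in terms of variances. For localization in the plane with a reject option, we show that polylogarithmically many outputs suffice, whereas regression onto any fixed label embedding needs $\Omega(\sqrt n)$.
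\end{abstract}

\section{Introduction}

A deployed classifier meets two kinds of inputs on which it should abstain: in-distribution (ID) inputs that are ambiguous, and OOD inputs. Franc, Prusa and Paplham~\cite{FPP23} extended the reject option model of Chow~\cite{Chow} to this setup. They proposed a Cost-based, a Bounded TPR-FPR and a Bounded Precision-Recall model. For an arbitrary loss on the ID labels, all three are solved by the Bayes ID classifier together with a threshold on a linear combination of two scores. Learning this strategy was left aside.

Later methods~\cite{FPP24,NMJK} learn it with at least one network output per class. This is not an option when the labels are locations, sets or sequences. For the 0/1-loss and a reject cost of at most $1/2$, logarithmically many outputs are enough~\cite{RTA}. For a general loss, Ramaswamy and Agarwal~\cite{RA} introduced the \emph{convex calibration dimension}, the least number of outputs of a consistent convex surrogate, and raised the problem of characterizing it. The general upper bound is the rank of the loss matrix. The general lower bounds~\cite{RA,FFW} inspect a single posterior at a time, and they can be exponentially smaller than the rank. Sharper results concern particular losses, see e.g.~\cite{Zhang}.

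Which property of a loss determines the number of outputs that convex learning requires? We offer the following contributions:
\begin{enumerate*}[label=(\roman*)]
\item We prove that, once an arbitrarily small fixed excess risk is allowed, the single-posterior lower bound is tight for every loss up to a square and logarithmic factors.
\item We apply the result to all three OOD models. For the two constrained models, one surrogate covers all operating points.
\item We show that a small surrogate exists exactly when every useful input noticeably predicts a single bounded statistic of the label.
\item We show that convex surrogates can be exponentially smaller than all surrogates built on a fixed label embedding, and we give a loss for which no small convex surrogate exists.
\end{enumerate*}

\section{Convex surrogates for OOD reject option models}
\label{sec:models}

We use the setup of~\cite{FPP23}. Let $\SX$ be the input space, $\SY$ a finite set of at least two ID labels, and $\bar\SY=\SY\cup\{\emptyset\}$, where $\emptyset$ marks OOD samples. A sample $(x,\bar y)$ is OOD with probability $\pi$. Let $n=|\bar\SY|$, let $\Delta\subset\R^n$ be the probability simplex, and let $p_x\in\Delta$ be the posterior of $\bar y$ given $x$. Training labels range over $\bar\SY$, since distribution-free learning from ID data alone is impossible~\cite{Fang,FPP24}. We treat all models through one notion.

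\begin{definition}[Task]
A task consists of a compact metric space $\SA$ of decisions and a continuous regret $\Reg\colon\SA\times\Delta\to[0,1]$ such that $\min_a\Reg(a,p)=0$ and $|\Reg(a,p)-\Reg(a,p')|\le\|p-p'\|_1$ for all $a,p,p'$.
\end{definition}

\begin{definition}[Convex dimension]
A convex surrogate of dimension $d$ consists of a convex set $U\subseteq\R^d$, convex functions $L(\cdot,y)\colon U\to\R_+$, one for each label, and a link $\psi\colon U\to\SA$. Write $L(u,p)=\sum_yp_yL(u,y)$ and $L^*(p)=\inf_uL(u,p)$. The surrogate is $\eps$-calibrated if
\[
\inf\{L(u,p)\mid u\in U,\ \Reg(\psi(u),p)>\eps\}>L^*(p)\qquad\text{for all }p\in\Delta.
\]
The least dimension of an $\eps$-calibrated convex surrogate is denoted by $d_\eps$.
\end{definition}

For a finite loss matrix, $d_0$ is the convex calibration dimension of~\cite{RA}. Calibration up to a positive level was considered in~\cite{OBL}.

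\begin{definition}[Flat dimension]
For a linear subspace $W\subseteq\R^n$, let $P_W=\{p\in\Delta\mid p\cdot w=0\ \forall w\in W\}$. We call $W$ an $\eps$-certificate if $P_W$ contains a strictly positive vector and some decision $a_W\in\SA$ satisfies $\Reg(a_W,p)\le\eps$ for all $p\in P_W$. The flat dimension $F_\eps$ is the least $F$ such that every strictly positive $q\in\Delta$ lies in $P_W$ for some $\eps$-certificate $W$ with $\dim W\le F$.
\end{definition}

In words, someone who knows the posterior $q$ can name $F_\eps$ statistics of the label whose expectations alone prove a decision to be $\eps$-optimal. The statistics for different $q$ need not be related in any way.

\subsection{Cost-based rejection model}

Let $\ell\colon\SY\times\SY\to[0,1]$ be any loss and $\SD=\SY\cup\{\mathrm{reject}\}$. The extended loss $\bar\ell\colon\bar\SY\times\SD\to[0,1]$ equals $\ell$ on accepted ID samples. It charges $\eps_1$ for a rejected ID sample, $\eps_2$ for an accepted OOD sample and $\eps_3$ for a rejected one. With $\bar\ell_a=\bar\ell(\cdot,a)$, the \emph{cost-based task} is
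\begin{equation}\label{eq:cost}
\SA=\SD,\qquad \Reg(a,p)=\max_{b\in\SD}\;p\cdot(\bar\ell_a-\bar\ell_b).
\end{equation}
In its \emph{randomized} version, $\SA$ is the set of distributions on $\SD$. The same formula turns any finite loss matrix with entries in $[0,1]$ into a task. Our main result is the second inequality below.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that for every task with $n\ge2$ labels, every $\eps\in[0,1)$ and every $\eta\in(0,1)$,
\[
F_\eps\le d_\eps\qquad\text{and}\qquad d_{\eps+\eta}\le K\,(F_\eps+1)^2\,\eta^{-8}\ln^5(n/\eta).
\]
The upper bound is attained by a smooth convex surrogate on a cube, with a Borel link, for which there is $C<\infty$ such that
\begin{equation}\label{eq:transfer}
\Reg(\psi(u),p)\le\eps+\eta+C\,\big(L(u,p)-L^*(p)\big)\qquad\text{for all }u\in U,\ p\in\Delta.
\end{equation}
\end{theorem}

Let $u\colon\SX\to U$ be a measurable predictor and $\mathcal E(u)=\E[L(u(x),p_x)-L^*(p_x)]$ its excess surrogate risk. By~\eqref{eq:transfer}, the risk of the selective classifier $\psi\circ u$ exceeds the optimum of the cost-based model by at most
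\begin{equation}\label{eq:zeta}
\zeta=\eps+\eta+C\,\mathcal E(u).
\end{equation}
Neither the surrogate nor $C$ depends on the data distribution.

The construction has three ingredients. The first is an iterative search for a certificate: guess a posterior, test the certificate of the guess by a convex problem in $F_\eps$ variables, and improve the guess if the test fails. This takes $O(\eta^{-2}\ln n)$ rounds. The second makes the search continuous by testing several certificates at once. An entropy bound shows that $F_\eps\cdot\mathrm{poly}(\ln n/\eta)$ of them are enough in every round, which is where the square comes from. The third turns any continuous sequence of convex problems into a single jointly convex loss.

\paragraph{Relation to surrogates for the non-OOD setup}
The inequality $F_\eps\le d_\eps$ is the flat bound of Finocchiaro, Frongillo and Waggoner~\cite{FFW}, which refines the feasible subspace bound of~\cite{RA}. We only adapt it to $\eps>0$. To our knowledge, no converse of any strength was known for general losses. The search is the multiplicative weights simulation used for private and statistical query algorithms~\cite{HR,Feldman}. Eliciting one statistic given another is known as conditional elicitation, see~\cite{FK}.

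\subsection{Bounded TPR-FPR and Bounded Precision-Recall models}

Let $0<\pi<1$. A selective classifier is a pair of $h\colon\SX\to\SY$ and an acceptance probability $c\colon\SX\to[0,1]$. Put $r_p(h)=\sum_{y\in\SY}p_y\ell(y,h)$. The TPR $\phi$, the FPR $\rho$ and the selective risk $\Rsel$ are given by
\begin{equation}\label{eq:metrics}
\phi(c)=\frac{\E[c\,(1-p_x(\emptyset))]}{1-\pi},\qquad
\rho(c)=\frac{\E[c\,p_x(\emptyset)]}{\pi},\qquad
\phi(c)\Rsel(h,c)=\frac{\E[c\,r_{p_x}(h)]}{1-\pi}.
\end{equation}
Both models minimize $\Rsel$ under a lower bound on $\phi$. The second constraint bounds either $\rho$ or the precision $(1-\pi)\phi/((1-\pi)\phi+\pi\rho)$. The optimal double-score rule of~\cite{FPP23} is a half-plane in the coordinates $(r_{p_x}(h),p_x(\emptyset))$. We therefore define the \emph{score task} by $\SA=\SY\times[0,1]^2$ and
\[
\Reg((h,r,o),p)=\max\Big\{r_p(h)-\min_{h'}r_p(h'),\ |r-r_p(h)|,\ |o-p(\emptyset)|\Big\}.
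\]
Let $F^I_\eps$ be the flat dimension of plain classification with labels $\SY$ and loss $\ell$.

\begin{theorem}\label{thm:bounded}
The score task satisfies $F^I_\eps\le d_\eps$ and $F_\eps\le F^I_\eps+2$. Take its surrogate from Theorem~\ref{thm:main}, a predictor $u$, and put $(\hat h,\hat r,\hat o)=\psi\circ u$. Let $\zeta$ be given by~\eqref{eq:zeta}. For every selective classifier $(h,c)$ there is a selective function $\hat c$ of $(\hat r,\hat o)$ such that
\[
|\phi(\hat c)-\phi(c)|\le\frac{\zeta}{1-\pi},\qquad
|\rho(\hat c)-\rho(c)|\le\frac{\zeta}{\pi},\qquad
\phi(\hat c)\Rsel(\hat h,\hat c)\le\phi(c)\Rsel(h,c)+\frac{2\zeta}{1-\pi}.
\]
Moreover, there is a nonzero affine function of $(\hat r,\hat o)$ such that $\hat c=1$ where it is negative and $\hat c=0$ where it is positive.
\end{theorem}

\subsection{Summary}

At any fixed accuracy, a convex surrogate with $\mathrm{polylog}(n)$ outputs exists if certificates of size $\mathrm{polylog}(n)$ exist at a slightly better accuracy, and it exists only if they exist at the same accuracy. For the constrained models, rejection and OOD detection add two statistics to a certificate of the ID classifier. The operating point can be chosen after training, and the constraints are met up to the errors in Theorem~\ref{thm:bounded}.

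\section{Evaluation of the dimension}
\label{sec:eval}

Theorem~\ref{thm:main} replaces the design of a surrogate by the evaluation of $F_\eps$. Sec.~\ref{sec:var} gives a dual criterion for this purpose, and Sec.~\ref{sec:ex} treats two losses.

\subsection{Variance criterion}
\label{sec:var}

Consider the randomized task~\eqref{eq:cost} for any finite loss matrix. Let $P$ be a random posterior with finitely many values, that is, $P=p_x$ for a distribution with finitely many inputs. Define
\[
V(P)=\min_{a}\E\Reg(a,P),\qquad \sigma^2(P)=\max_{f\in[-1,1]^n}\Var(P\cdot f).
\]
Here $V$ is the decrease of the Bayes risk brought by observing the input. The quantity $\sigma^2$ is the largest variance of a bounded label statistic that the input explains. For $\eps>0$, let $S_\eps$ be the least $S\ge0$ such that $V(P)\le\eps+S\sigma^2(P)$ for all such $P$.

\begin{theorem}\label{thm:var}
For $\eps,\eta\in(0,1)$,
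\[
S_{\eps+\eta}\le256\,F_\eps^3/\eta^3\qquad\text{and}\qquad F_{\eps+\eta}=O\big((S_\eps+1)^2\eta^{-2}\ln n\big).
\]
\end{theorem}

Thus $d$, $F$ and $S$ bound each other polynomially, up to a change $\eta$ of accuracy and factors $\mathrm{poly}(\ln n/\eta)$. The quantity $S_\eps$ is an analogue of the statistical query dimensions of~\cite{Blum,Feldman}.

\subsection{Exemplar losses and shortcomings of label embeddings}
\label{sec:ex}

In both examples, $\eps_1=1/4$ and $\eps_2,\eps_3\in[0,1]$ are arbitrary. The statements hold for the deterministic and for the randomized cost-based task.

The rank bound of~\cite{RA} uses least squares onto codewords $\varphi(y)\in\R^d$. Its minimizer depends on $p$ only through $\sum_yp_y\varphi(y)$. The same holds for every loss of the form $\Omega(u)-u\cdot\varphi(y)$, such as the negative log-likelihood of an exponential family. Our first example shows that Theorem~\ref{thm:main} cannot be obtained by such a construction. The loss is the one used for keypoint detection and geolocation, where a prediction is correct if it is close to the truth.

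\begin{theorem}\label{thm:disc}
Let $\SY=\{0,1/N,\dots,(N-1)/N\}^2$, and let $\ell(y,h)$ be $1$ if $\|y-h\|_2>1/8$ and $0$ otherwise.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\eps\in(0,1)$ we have $F_\eps=O(\eps^{-3})$, and hence $d_\eps=O(\eps^{-14}\ln^5(n/\eps))$.
\item Suppose that $\varphi\colon\bar\SY\to\R^d$ and that some function of $\sum_yp_y\varphi(y)$ gives a decision with regret at most $1/10$ for every $p\in\Delta$. Then $d=\Omega(\sqrt n)$.
\end{enumerate}
\end{theorem}

Part (b) is related to the separation of sign-rank from discrepancy by Hatami, Hosseini and Lovett~\cite{HHL}, which also rests on Fourier analysis. In the second example, no convex surrogate is small.

\begin{theorem}\label{thm:plane}
Let $\SY$ be the points of the projective plane of prime order $s$, and assign the lines bijectively to the predictions $h\in\SY$. Let $\ell(y,h)$ be $0$ if $y$ lies on the line of $h$ and $1$ otherwise. Then $d_{1/10}=\Omega(n^{1/6})$.
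\end{theorem}

\section{Conclusions}

The number of outputs needed to learn a near-optimal selective classifier with a convex loss is governed by the size of linear certificates at individual posteriors. This holds for every loss and for all three OOD models. The result has three limitations. It needs a slack $\eta>0$, so it does not determine the exact dimension $d_0$. We do not know whether the square is necessary. Finally, it concerns dimension only: we give no useful bound on the constant $C$ in~\eqref{eq:transfer} or on the time needed to evaluate the surrogate.

\newpage
\section*{Supplementary material}

Appendix~\ref{app:A} proves the theorems of Sec.~\ref{sec:models}. The main construction is in Appendix~\ref{app:upper}. Appendix~\ref{app:B} proves the theorems of Sec.~\ref{sec:eval}. Inequalities, minima and square roots of vectors are taken coordinatewise. A net of a set is always a subset of that set. We twice use the following form of linear programming duality: if $P_W$ is nonempty, then for $f\in\R^n$,
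\begin{equation}\label{eq:lp}
\max_{p\in P_W}p\cdot f=\min\{c\in\R\mid f\le c\one+w\text{ for some }w\in W\}.
\end{equation}

\appendix
\section{Proofs of theorems from Sec.~\ref{sec:models}}
\label{app:A}

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}

Take an $\eps$-calibrated surrogate of dimension $d$ and a strictly positive $q\in\Delta$. Extend each $L(\cdot,y)$ by $+\infty$ outside $U$. For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained~\cite[Theorem~16.4]{Rock}. Apply this at $0$ to the functions $q_yL(\cdot,y)$. We obtain $g_y\in\R^d$ and $c_y\in\R$ with
\[
\sum_yq_yg_y=0,\qquad \sum_yq_yc_y=L^*(q),\qquad L(u,y)\ge c_y+g_y\cdot u\quad\forall u\in U.
\]
Choose $u_j$ with $L(u_j,q)\to L^*(q)$ and, by compactness, $\psi(u_j)\to a$. The slacks $L(u_j,y)-c_y-g_y\cdot u_j$ are nonnegative and their $q$-average tends to zero, so each tends to zero.

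Let $W$ be the row space of the $d\times n$ matrix with columns $g_y$. Then $q\in P_W$. For every $p\in P_W$ we have $L(u_j,p)\to\sum_yp_yc_y\le L^*(p)$. Calibration gives $\Reg(\psi(u_j),p)\le\eps$ for large $j$, hence $\Reg(a,p)\le\eps$. So $W$ is an $\eps$-certificate of dimension at most $d$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}
\label{app:upper}

Put $F=\max(F_\eps,1)$, $\gamma=\eta/10$ and $T=\lceil2\gamma^{-2}\ln n\rceil$. In this section, a certificate means an $\eps$-certificate of dimension at most $F$.

We recall the multiplicative weights bound. Let $f_1,\dots,f_T\in[-1,1]^n$ and $q_t=\softmax(\gamma\sum_{s<t}f_s)$. By Hoeffding's lemma, $\ln\sum_y\exp(\gamma\sum_tf_t(y))\le\ln n+\sum_t(\gamma\,q_t\cdot f_t+\gamma^2/2)$. For any $p\in\Delta$, the left side is at least $\gamma\sum_tp\cdot f_t$. Therefore
\begin{equation}\label{eq:mw}
\frac1T\sum_{t=1}^T(p-q_t)\cdot f_t\le\gamma.
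\end{equation}

For a certificate $W$, define
\[
K_W=\{w\in W\mid w\ge-\one\},\qquad \Psi_W=\{\min(w,\one)\mid w\in K_W\},\qquad D_W(p)=\max_{f\in\Psi_W}p\cdot f.
\]
The convex set $K_W$ is compact, because $W$ is orthogonal to a strictly positive vector. Since $0\in\Psi_W\subseteq[-1,1]^n$, the function $D_W$ is nonnegative and $1$-Lipschitz for $\|\cdot\|_1$. It vanishes on $P_W$.

\begin{claim}\label{cl:wit}
For every $p\in\Delta$, $\Reg(a_W,p)\le\eps+2D_W(p)$. For $s\in(0,1]$, the set $\Psi_W$ has an $s$-net for $\|\cdot\|_\infty$ of size at most $(3n/s)^F$.
\end{claim}

\begin{proof}[Proof of the claim]
By the minimax theorem, the $\ell_1$-distance from $p$ to $P_W$ equals $p\cdot f-c$ for some $f\in[-1,1]^n$, where $c=\max_{p'\in P_W}p'\cdot f\in[-1,1]$. By~\eqref{eq:lp}, there is $w\in W$ with $(f-c\one)/2\le w$. The left side lies in $[-1,1]^n$, so $w\in K_W$ and $(f-c\one)/2\le\min(w,\one)$. The distance is thus at most $2D_W(p)$, and the Lipschitz property of the regret gives the first statement.

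Next, consider the $M\le2n/s$ inequalities $w_y\ge-1+js$, where $y$ is a label and $1\le j\le\lfloor2/s\rfloor$. On a space of dimension at most $F$, they have at most $\sum_{i\le F}\binom Mi\le(M+1)^F$ truth patterns. If $w,w'\in K_W$ have the same pattern, then $\|\min(w,\one)-\min(w',\one)\|_\infty\le s$. Take one representative of each pattern that occurs in $K_W$.
\end{proof}

\begin{claim}\label{cl:family}
There is a family $\SW$ of at most $(3n/\gamma)^{FT}$ certificates such that $\min_{W\in\SW}D_W(p)\le2\gamma$ for every $p\in\Delta$.
\end{claim}

\begin{proof}[Proof of the claim]
Build a tree whose nodes are sequences $(f_1,\dots,f_{t-1})$, starting with the empty one. At a node with $t\le T$, choose a certificate $W$ with $q_t\in P_W$. Form the children by appending the elements of a $\gamma$-net of $\Psi_W$. Let $\SW$ consist of all chosen certificates. Claim~\ref{cl:wit} bounds their number.

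Suppose that $D_W(p)>2\gamma$ for all $W\in\SW$. At every node with $t\le T$ we can then move to a child with $p\cdot f_t>\gamma$, while $q_t\cdot f_t\le D_W(q_t)=0$. The resulting path contradicts~\eqref{eq:mw}.
\end{proof}

Let $H=\conv\bigcup_{W\in\SW}\Psi_W$. It is compact and contains $0$. For $z\in H$, put $q(z)=\softmax(\gamma Tz)$. These vectors include all guesses that the search can reach. The next claim assigns certificates to them continuously, with few certificates in use at a time.

\begin{claim}\label{cl:cover}
There are $k=O(FT^3\ln(n/\gamma))$ and finitely many continuous functions $\chi_i\colon H\to[0,1]$ with $\sum_i\chi_i=1$, each with a certificate $W_i\in\SW$ and a color $\col(i)\in\{1,\dots,k\}$, such that for every $z\in H$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\chi_i(z)>0$ implies $D_{W_i}(q(z))\le3\gamma$;
\item the indices $i$ with $\chi_i(z)>0$ have distinct colors.
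\end{enumerate}
\end{claim}

\begin{proof}[Proof of the claim]
Put $b(z)=\sqrt{q(z)}$ and $\tau=\gamma/16$. We first construct a Euclidean $\tau$-net of $b(H)$ by Maurey's sampling argument.

The derivative of $\sqrt{\softmax}$ in a direction $h$ has Euclidean norm equal to half the standard deviation of $h$ under the softmax distribution. Hence $\|b(z)-b(z')\|_2\le\frac12\gamma T\|z-z'\|_\infty$. Let $\Psi'$ be the union of $\frac1{16T}$-nets of the sets $\Psi_W$, $W\in\SW$. By Claims~\ref{cl:wit} and~\ref{cl:family}, $\ln|\Psi'|=O(FT\ln(n/\gamma))$. For each $z\in H$ there is $z'\in\conv\Psi'$ with $\|z-z'\|_\infty\le\frac1{16T}$, and so $\|b(z)-b(z')\|_2\le\tau/2$.

Let $\hat z$ be the average of $m=512T^2$ independent random elements of $\Psi'$ with mean $z'$. We have
\[
\mathrm{KL}\big(q(z')\,\|\,q(\hat z)\big)=\ln\sum_yq_y(z')\,e^{\gamma T(\hat z_y-z'_y)}-\gamma T\,q(z')\cdot(\hat z-z').
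\]
By Jensen's inequality and Hoeffding's lemma, the expectation is at most $\gamma^2T^2/(2m)=(\tau/2)^2$. The divergence dominates $\|b(z')-b(\hat z)\|_2^2$, so some value of $\hat z$ satisfies $\|b(z)-b(\hat z)\|_2\le\tau$. Thus $b(H)$ has a $\tau$-net $\mathcal N$ with $\ln|\mathcal N|\le m\ln|\Psi'|=O(FT^3\ln(n/\gamma))$.

We now encode $b(H)$ as in~\cite{CDPW}. The Johnson--Lindenstrauss lemma~\cite{JL} gives $J\colon\mathcal N\to\R^{k-1}$ with $k=O(1+\ln|\mathcal N|)$ and
\[
\tfrac12\|b-b'\|_2\le\|J(b)-J(b')\|_2\le\|b-b'\|_2\qquad\forall b,b'\in\mathcal N.
\]
By Kirszbraun's theorem, $J$ extends to a $1$-Lipschitz map on $\R^n$. Suppose that $\|J(b(z))-J(b(z'))\|_2\le\tau$ for some $z,z'\in H$. The net points nearest to $b(z)$ and $b(z')$ have images within $3\tau$ of each other, so they are within $6\tau$. Consequently,
\begin{equation}\label{eq:close}
\|q(z)-q(z')\|_1\le2\|b(z)-b(z')\|_2\le16\tau=\gamma.
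\end{equation}

Take a locally finite triangulation of $\R^{k-1}$ with simplices of diameter at most $\tau/2$, and pass to its barycentric subdivision. Color each new vertex $i$ by one plus the dimension of the face of which it is the barycenter. The vertices of each new simplex then have distinct colors. Let $\chi_i(z)$ be the barycentric coordinate of $J(b(z))$ at $i$, and keep the finitely many $i$ for which $\chi_i$ is not identically zero. This gives (b).

For each $i$, pick $z_i$ with $\chi_i(z_i)>0$ and, by Claim~\ref{cl:family}, a certificate $W_i$ with $D_{W_i}(q(z_i))\le2\gamma$. If $\chi_i(z)>0$, then $J(b(z))$ and $J(b(z_i))$ are both within $\tau/2$ of the vertex $i$. Now~\eqref{eq:close} gives (a).
\end{proof}

The last claim merges a sequence of convex problems, each depending on the solutions of the earlier ones, into one convex problem. As before, a posterior in place of a label denotes the expectation.

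\begin{claim}\label{cl:convex}
Let $U=U_1\times\dots\times U_M$ be a product of compact cubes. For $t\le M$ and each label $y$, let $l_t(u_1,\dots,u_t,y)$ be continuous on the whole Euclidean space and convex in $u_t$. For every $\alpha>0$ there are $\beta>0$ and smooth convex functions $L(\cdot,y)\colon U\to\R_+$ such that, for all $p\in\Delta$ and $u\in U$, the inequality $L(u,p)\le L^*(p)+\beta$ implies
\[
l_t(u_1,\dots,u_t,p)\le\min_{u'\in U_t}l_t(u_1,\dots,u_{t-1},u',p)+\alpha\qquad\text{for all }t\le M.
\]
\end{claim}

\begin{proof}[Proof of the claim]
Mollify $l_t$ in all its variables and add a small positive multiple of $\|u_t\|_2^2$. Mollification preserves convexity in $u_t$. We obtain a smooth $\tilde l_t$, within $\alpha/4$ of $l_t$ on $U$, whose Hessian in $u_t$ is positive definite. Let $B>0$ bound all $|\tilde l_t|$ on $U$.

We choose weights $\omega_1=1,\omega_2,\dots,\omega_M>0$ so that, for each $t$ and $y$, the sum $\sum_{s\le t}\omega_s\tilde l_s$ has a positive definite Hessian in $(u_1,\dots,u_t)$ throughout $U$. This holds for $t=1$. If $A$ is the Hessian at step $t$, the Hessian at step $t+1$ has the form
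\[
\begin{pmatrix}A+\omega X&\omega Y\\ \omega Y^\top&\omega Z\end{pmatrix},\qquad \omega=\omega_{t+1},
\]
where $X,Y,Z$ are continuous, do not depend on $\omega$, and $Z$ is positive definite. The Schur complement is $A+\omega(X-YZ^{-1}Y^\top)$. By compactness, it is positive definite on $U$ for all $y$ once $\omega$ is small enough. We also require $\omega_{t+1}\le\omega_t\min\{1/2,\alpha/(16B)\}$, which gives $\sum_{s>t}\omega_s\le\omega_t\alpha/(8B)$.

Let $L=2B+\sum_t\omega_t\tilde l_t$ and $\beta=\omega_M\alpha/4$. Suppose $L(u,p)\le L^*(p)+\beta$, and replace only the block $u_t$ by $u'$. This decreases $L(\cdot,p)$ by at most $\beta$. The terms with $s<t$ do not change, and those with $s>t$ change by at most $\omega_t\alpha/4$ in total. So $\tilde l_t$ decreases by at most $\alpha/2$, and $l_t$ by at most $\alpha$.
\end{proof}

\paragraph{The surrogate}
For each index $i$ of Claim~\ref{cl:cover}, choose a linear map $B_i\colon\R^F\to W_i$ such that $B_i([-1,1]^F)\supseteq K_{W_i}$. Let $\Theta_i=\{\theta\in[-1,1]^F\mid B_i\theta\in K_{W_i}\}$, let $\Pi_i$ be the Euclidean projection onto this compact convex set, and let $\|B_i\|$ be the operator norm from $\ell_2$ to $\ell_\infty$. For $\theta\in\R^F$, define
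\[
g_i(\theta)=\min(B_i\Pi_i\theta,\one)\in\Psi_{W_i},\qquad
G_i(\theta)=\min(B_i\theta,\one)-\|B_i\|\dist(\theta,\Theta_i)\,\one.
\]
Both maps are continuous, and the coordinates of $G_i$ are concave. We have $G_i\le g_i$, with equality on $\Theta_i$. Hence
\begin{equation}\label{eq:G}
p\cdot G_i(\theta)\le p\cdot g_i(\theta)\le D_{W_i}(p)=\max_{\theta'\in[-1,1]^F}p\cdot G_i(\theta').
\end{equation}

The outputs are $\theta_{t,j}\in[-1,1]^F$ and $v_{t,j}\in[-1,1]$ for $t\le T$ and $j\le k$. Their number is
\[
Tk(F+1)=O\big(F^2T^4\ln(n/\gamma)\big)=O\big(F^2\eta^{-8}\ln^5(n/\eta)\big).
\]
Starting from $z_1=0$, define
\[
f_{t,j}=\sum_{i\colon\col(i)=j}\chi_i(z_t)\,g_i(\theta_{t,j}),\qquad f_t=\sum_{j=1}^kf_{t,j},\qquad z_{t+1}=z_t+\frac{f_t}{T}.
\]
Since $H$ is convex and contains $0$, all $f_t$ and $z_t$ lie in $H$, even for values of $\theta$ outside the cubes. The point $z_t$ is a continuous function of the variables $\theta_{s,j}$ with $s<t$.

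We use $T+1$ blocks. Block $t\le T$ is $(\theta_{t,j})_j$, and the last block is $(v_{t,j})_{t,j}$. Their losses are
\[
l_t(\cdot,y)=-\sum_i\chi_i(z_t)\,G_i(\theta_{t,\col(i)})(y),\qquad
l_{T+1}(\cdot,y)=\sum_{t,j}\big(v_{t,j}-f_{t,j}(y)\big)^2.
\]
Each is continuous, is convex in its own block, and does not depend on later blocks. Put $\delta=\gamma/(4k+1)$, and let $L$ and $\beta$ be given by Claim~\ref{cl:convex} with $\alpha=\delta^2$.

Call a pair $(t,i)$ \emph{active} if $\chi_i(z_t)>0$. The link finds the active pair that minimizes
\begin{equation}\label{eq:ratio}
\frac{v_{t,\col(i)}+2\delta}{\chi_i(z_t)},
\end{equation}
breaking ties in a fixed order, and returns $a_{W_i}$. It is a Borel map.

\paragraph{Calibration}
Suppose that $L(u,p)\le L^*(p)+\beta$. By Claim~\ref{cl:cover}(b), the active indices of round $t$ use different variables. So the minimum of $l_t(\cdot,p)$ over block $t$ is $-\sum_i\chi_i(z_t)D_{W_i}(p)$. Claim~\ref{cl:convex} and~\eqref{eq:G} give
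\begin{equation}\label{eq:stage}
\sum_i\chi_i(z_t)\Big(D_{W_i}(p)-p\cdot g_i(\theta_{t,\col(i)})\Big)\le\delta^2,
\end{equation}
where every term is nonnegative. For the last block, Claim~\ref{cl:convex} gives $|v_{t,j}-p\cdot f_{t,j}|\le\delta$. Hence every active pair satisfies
\begin{equation}\label{eq:v}
\big|v_{t,\col(i)}-\chi_i(z_t)D_{W_i}(p)\big|\le2\delta.
\end{equation}
The vector $q(z_t)$ is the vector $q_t$ of~\eqref{eq:mw}. By Claim~\ref{cl:cover}(a), $q_t\cdot f_t\le3\gamma$. Combining this with~\eqref{eq:mw} and~\eqref{eq:stage}, we obtain
\[
\frac1T\sum_{t,i}\chi_i(z_t)D_{W_i}(p)\le\frac1T\sum_tp\cdot f_t+\delta\le4\gamma+\delta.
\]
There are at most $Tk$ active pairs, and the denominators in~\eqref{eq:ratio} sum to $T$. The least ratio is at most the sum of the numerators divided by $T$. By~\eqref{eq:v}, this is at most $4\gamma+\delta+4k\delta=5\gamma$. Again by~\eqref{eq:v}, the ratio of a pair $(t,i)$ is at least $D_{W_i}(p)$. The selected certificate therefore has $D_{W_i}(p)\le5\gamma$, and Claim~\ref{cl:wit} yields $\Reg(\psi(u),p)\le\eps+\eta$.

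This proves $(\eps+\eta)$-calibration. Since $\beta$ does not depend on $p$ and the regret is at most $1$, inequality~\eqref{eq:transfer} holds with $C=1/\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Restrict an $\eps$-calibrated surrogate of the score task to the labels in $\SY$, and keep the first component of its link. The result is $\eps$-calibrated for plain classification. So $F^I_\eps\le d_\eps$ by Theorem~\ref{thm:main}.

Let $q\in\Delta$ be strictly positive. Take an $\eps$-certificate for its normalized restriction to $\SY$, with decision $h$. Extend its vectors and $\ell(\cdot,h)$ by zero at $\emptyset$. Add the vectors $\ell(\cdot,h)-r_q(h)\one$ and $\one_{\{\emptyset\}}-q(\emptyset)\one$, and let $W$ be the span. Then $q\in P_W$. Every $p\in P_W$ has $p(\emptyset)=q(\emptyset)<1$ and $r_p(h)=r_q(h)$, and $h$ is $\eps$-optimal for its normalized restriction to $\SY$. So the decision $(h,r_q(h),q(\emptyset))$ has regret at most $\eps$ on $P_W$, which gives $F_\eps\le F^I_\eps+2$.

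Now fix $(h,c)$. Let $Z\subset\R^3$ be the set of vectors $\E[c'\cdot(1,\hat o,\hat r)]$, where $c'$ ranges over the $[0,1]$-valued Borel functions of $(\hat r,\hat o)$. The set $Z$ is convex, and it is compact by weak-$*$ compactness. It contains $\E[c\cdot(1,\hat o,\hat r)]$, as the choice $c'=\E[c\mid\hat r,\hat o]$ shows. Decrease the third coordinate of this point as far as possible within $Z$, and let $\hat c$ attain the resulting point. Then
\[
\E[\hat c-c]=0,\qquad\E[(\hat c-c)\hat o]=0,\qquad\E[(\hat c-c)\hat r]\le0.
\]
The resulting point is on the boundary of $Z$, so it minimizes a nonzero linear functional $(\lambda_0,\lambda_1,\lambda_2)$ over $Z$. After a change on a null set, $\hat c=1$ where $\lambda_0+\lambda_1\hat o+\lambda_2\hat r<0$, and $\hat c=0$ where this expression is positive.

By~\eqref{eq:transfer}, the expected regret of $(\hat h,\hat r,\hat o)$ is at most $\zeta$. As $|\hat c-c|\le1$, we get $|\E[(\hat c-c)p_x(\emptyset)]|\le\zeta$, and the same with $1-p_x(\emptyset)$ in place of $p_x(\emptyset)$. Likewise,
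\[
\E[\hat c\,r_{p_x}(\hat h)]\le\E[c\,r_{p_x}(\hat h)]+\zeta\le\E[c\,r_{p_x}(h)]+2\zeta.
\]
Substitution into~\eqref{eq:metrics} completes the proof. \qed

\section{Proofs of theorems from Sec.~\ref{sec:eval}}
\label{app:B}

\subsection{Proof of Theorem~\ref{thm:var}}

\paragraph{First inequality}
Let $F=F_\eps$, $\gamma=\eta/4$, $\sigma=\sigma(P)$ and $q=\E P$. We may assume that $q$ is strictly positive: otherwise mix $P$ with a small multiple of the uniform distribution and pass to the limit. Take an $\eps$-certificate $W$ with $q\in P_W$, $\dim W\le F$ and decision $a$.

By~\eqref{eq:lp}, for every $b\in\SD$ there is $w_b\in W$ with $\bar\ell_a-\bar\ell_b\le\eps\one+w_b$. Since $w_b\ge-2\cdot\one$ and $q\cdot w_b=0$, we have $\|w_b\|_{L_1(q)}\le4$. By Auerbach's lemma, $W$ has a basis $(g_i)$ of unit vectors of $L_1(q)$ whose coordinate functionals have norm one. The coordinates of each $w_b$ are thus at most $4$ in absolute value.

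Let $I=\{y\mid\sum_i|g_i(y)|\le F/\gamma\}$. Markov's inequality gives $q(I^c)\le\gamma$, and so $q\cdot(\one_Iw_b)=-q\cdot(\one_{I^c}w_b)\le2\gamma$. With $X_i=(P-q)\cdot(\one_Ig_i)$, we obtain
\[
\Reg(a,P)\le\eps+P(I^c)+\max_bP\cdot(\one_Iw_b)\le\eps+P(I^c)+2\gamma+4\sum_i|X_i|.
\]
Every signed sum of the functions $\one_Ig_i$ is bounded by $F/\gamma$. Averaging over the signs gives $\sum_i\E X_i^2\le F^2\sigma^2/\gamma^2$. By the Cauchy--Schwarz inequality,
\[
V(P)\le\eps+3\gamma+\frac{4F^{3/2}\sigma}{\gamma}\le\eps+4\gamma+\frac{4F^3}{\gamma^3}\sigma^2=\eps+\eta+\frac{256F^3}{\eta^3}\sigma^2.
\]

\paragraph{Second inequality}
Fix a strictly positive $q$ and put $S=S_\eps+1$. One player chooses $a\in\SA$ and a distribution $\mu$ on $\{-1,1\}^n$. The other chooses the finitely supported law of $P$. The payoff is
\[
\E\Reg(a,P)-S\,\E_P\E_{f\sim\mu}\big((P-q)\cdot f\big)^2.
\]
It is affine in each strategy, and the first strategy set is a polytope. The maximum defining $\sigma^2(P)$ is attained at a sign vector, and a second moment dominates the variance. So against each $P$, the first player can make the payoff at most $\eps$. The minimax theorem gives $a$ and $\mu$ such that, with $\Gamma=\E_\mu ff^\top$,
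\[
\Reg(a,p)\le\eps+S\,(p-q)^\top\Gamma(p-q)\qquad\forall p\in\Delta.
\]
By Hoeffding's inequality, there are sign vectors $f_1,\dots,f_m$ with $m=O(S^2\eta^{-2}\ln n)$ such that $\frac1m\sum_jf_jf_j^\top$ is within $\eta/(4S)$ of $\Gamma$ in every entry. Let $W$ be spanned by the vectors $f_j-(q\cdot f_j)\one$. For $p\in P_W$, all $(p-q)\cdot f_j$ vanish and $\|p-q\|_1\le2$. Therefore $(p-q)^\top\Gamma(p-q)\le\eta/S$, and $W$ is an $(\eps+\eta)$-certificate with $q\in P_W$. \qed

\subsection{Proof of Theorem~\ref{thm:disc}}

\paragraph{Part (a)}
We use the partition theorem of Matou\v{s}ek~\cite{Mat}. It states that, for $2\le s<m$, any $m$ points in $\R^3$ can be divided into classes of sizes in $[s,2s)$ so that, for every plane, only $O((m/s)^{2/3})$ classes have points strictly on both sides. The lifting $z\mapsto(z,\|z\|_2^2)$ gives the same statement for points and circles in $\R^2$.

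Enlarge the radius $1/8$ slightly, so that the loss is unchanged and no label lies on the boundary of a disc centered at a label. Fix a strictly positive $q$, an integer $k\ge1$ and a large $M$. Replace each $y\in\SY$ by $\lfloor Mq_y\rfloor$ distinct copies, so close to $y$ that no circle separates them from $y$ or passes through them. Apply the theorem with $s=\lceil M/k\rceil$, or use one class if there are at most $s$ copies. There are at most $k$ classes, and those split by any given circle contain $O(Mk^{-1/3})$ copies in total.

For $y\in\SY$, let $f_j(y)$ be the number of copies of $y$ in class $j$, divided by $Mq_y$, and let $f_0(y)=1-\sum_{j\ge1}f_j(y)\ge0$. Set all these functions to zero at $\emptyset$. Note that $q\cdot f_0\le n/M$. Let $W$ be spanned by the vectors $f_j-(q\cdot f_j)\one$, $j\ge0$.

On $P_W$, all $p\cdot f_j$ are constant. Hence so are $p(\emptyset)$ and the expected loss of rejection. For a prediction $h$, write $r_p(h)=\sum_{j\ge0}\sum_{y\in\SY}p_yf_j(y)\ell(y,h)$. If class $j$ is not split by the circle around $h$, then $\ell(\cdot,h)$ is constant on the support of $f_j$, and the $j$-th term is constant on $P_W$. Every other term lies in $[0,q\cdot f_j]$. So the expected loss of each decision varies over $P_W$ by at most $O(k^{-1/3})+n/M$.

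This is at most $\eps/2$ for some $k=O(\eps^{-3})$ and large $M$. A decision that is optimal at $q$ is then $\eps$-optimal on $P_W$, so $F_\eps\le k+1$. The bound on $d_\eps$ follows from Theorem~\ref{thm:main} with both parameters equal to $\eps/2$.

\paragraph{Part (b)}
Let $N\ge64$, and let $[z]\in\SY$ denote $z\in[0,1)^2$ rounded down to the grid. For $t\in[1/4,3/4]^2$, let $\mu_t^\pm$ be the law of $[z]$ when $z$ is uniform on the circle with center $t$ and radius $r_\pm=1/8\pm4/N$.

Under $\mu_t^-$, the prediction $[t]$ has loss zero. Under $\mu_t^+$, every prediction has expected loss at least $1/2$, because a disc of radius $1/8+\sqrt2/N<r_+$ contains no antipodal pair of the circle. If a decision $a$ rejects with probability $\lambda$, its regrets are therefore at least $\lambda/4$ and $(1-\lambda)/4$, respectively. Thus
\begin{equation}\label{eq:conflict}
\max\{\Reg(a,\mu_t^-),\Reg(a,\mu_t^+)\}\ge1/8.
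\end{equation}

Append a constant coordinate to $\varphi$ and pass to the span of $\varphi(\SY)$, of dimension $d'\le d+1$. By John's theorem, after an invertible linear change of coordinates, $\conv(\pm\varphi(\SY))$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt{d'}$.

View $z\mapsto\varphi([z])$ as a function on the torus $[0,1)^2$. Let $v(t)$ be its average over the circle of radius $r_-$ around $t$, minus its average over the circle of radius $r_+$. This operation multiplies the Fourier coefficient at $\xi\in\mathbb Z^2$ by $J_0(2\pi r_-|\xi|)-J_0(2\pi r_+|\xi|)$, where $J_0$ is the Bessel function and $\pi$ is here the circle constant. The multiplier vanishes at $\xi=0$. Since $|J_0(s)|$ and $|J_0'(s)|$ are $O(s^{-1/2})$, it is otherwise
\[
O\big(\min\{|\xi|^{-1/2},|\xi|^{1/2}/N\}\big)=O(N^{-1/2}).
\]
By Parseval's identity, $\int\|v(t)\|_2^2\,dt=O(d'/N)$.

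Suppose that $d'\le c_0N$ for a sufficiently small absolute constant $c_0$. Then $\|v(t)\|_2\le1/100$ for some $t\in[1/4,3/4]^2$. Hence $v(t)=\sum_{y\in\SY}\nu_y\varphi(y)$ with $\|\nu\|_1\le1/100$. The constant coordinate forces $\sum_y\nu_y=0$. So the positive and negative parts $\nu^+,\nu^-$ have the same mass $m\le1/200$. The posteriors
\[
\frac{\mu_t^-+\nu^-}{1+m}\qquad\text{and}\qquad\frac{\mu_t^++\nu^+}{1+m}
\]
have the same mean of $\varphi$, and so receive the same decision. They are within $1/100$ of $\mu_t^-$ and $\mu_t^+$ in $\|\cdot\|_1$. By~\eqref{eq:conflict}, the regret at one of them is at least $1/8-1/100>1/10$, a contradiction. Therefore $d+1>c_0N$, and $n=N^2+1$ gives the statement. \qed

\subsection{Proof of Theorem~\ref{thm:plane}}

It suffices to treat the randomized task. Let $P$ be the uniform distribution on a uniformly random line. Given the line, the Bayes risk is zero. The mean of $P$ is uniform on the $s^2+s+1$ points, and under it every prediction has expected loss $s^2/(s^2+s+1)>1/4$. Hence $V(P)=\eps_1=1/4$.

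The line-point incidence matrix $M$ satisfies $M^\top M=sI+\one\one^\top$. Let $f\in[-1,1]^\SY$, and let $f_0$ be $f$ minus its mean. Then
\[
\Var(P\cdot f)=\frac{\|Mf_0\|_2^2}{|\SY|(s+1)^2}=\frac{s\|f_0\|_2^2}{|\SY|(s+1)^2}\le\frac1s.
\]
It follows that $S_{1/5}\ge s/20$. Theorem~\ref{thm:var} with $\eps=\eta=1/10$ and Theorem~\ref{thm:main} give $d_{1/10}\ge F_{1/10}=\Omega(s^{1/3})=\Omega(n^{1/6})$. \qed

\end{document}
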